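# Forward Transfer and the Memory Cost of Never Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner should keep every task that it has learned, using much less memory than a separate model per task. For general models and a single pass, this is known to be impossible when an adversary orders the tasks. We show that it becomes possible in random order, and we determine the cost. Suppose that *any* learner, for *any* model, fails on at most an $\varepsilon(n)$ fraction of unseen tasks after training on $n$ tasks. We convert it into a one-pass learner that, with probability about $1-\delta$, forgets no training example of $T$ tasks at any time. The conversion keeps $\log T$ checkpoints and a table of $\tilde O(\Lambda)$ exceptional tasks, where

$$\Lambda=\min\big\{\,T\,\varepsilon\big(\delta/\varepsilon(T)\big),\ n_*\big\},\qquad n_*=T\varepsilon(n_*).$$

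We prove that this is optimal up to logarithmic factors for every learning curve $\varepsilon$. When inputs carry a task descriptor, the same method bounds the test forgetting of every task. For classes of VC dimension $d$ and tasks of $m$ examples, the worst-case cost beyond storing models is $\tilde\Theta(m\min\{T,\sqrt{dT},d^2/\delta\})$ bits. This is polylogarithmic in the number of tasks and quadratic in the dimension. In contrast, learners that predict with a posterior over the class can need $\Omega(T)$ bits even in random order.

## 1 Introduction

Two kinds of transfer are studied in continual learning. Forward transfer is the ability to perform well on tasks that have not yet appeared. Backward transfer is the ability to perform well on tasks whose data is gone, and its failure is known as catastrophic forgetting (McCloskey & Cohen, 1989; Kirkpatrick et al., 2017). Friedman & Meir (2024) sought guarantees on forgetting that do not depend on the model or the algorithm. They obtained PAC-Bayes bounds on the average loss over past tasks, and they observed in experiments that the two kinds of transfer are related. Their general bounds contain a task-disagreement term that need not vanish, and their no-forgetting result needs a covariance condition between the tasks. This leaves a basic question open. When can a general model keep *all* of its past tasks, and how much must it remember to do so?

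The known answers for general models are mostly negative. Knoblauch et al. (2020) argue that optimal continual learning requires perfect memory. Chen, Papadimitriou & Peng (2022) prove that a one-pass learner that is accurate on each of $T$ jointly realizable tasks needs memory linear in $T$. Their bound holds for a class of constant VC dimension and allows arbitrary predictors. They reach polylogarithmic memory by making logarithmically many passes over the tasks. For regression updates, Xu (2027) also finds a linear cost for protecting tasks individually.

Positive results are known when the order of the tasks is random, but they concern linear and convex models and the *average* forgetting. This line begins with Evron et al. (2022) and continues with Evron et al. (2026). It recently reached the rate $\tilde O(1/T)$ (Dereziński & Dong, 2026; Schliserman & Koren, 2026). A bound of this form still allows some tasks to be lost entirely.

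In this work we show that, in random order, forward transfer can always be converted into the absence of forgetting, and we find the optimal memory cost of the conversion. Section 3 introduces a rule for merging checkpoints, together with a data-dependent bound that holds for any order. Section 4 derives the memory bounds, a converse, and the consequences for VC classes. Section 5 proves matching lower bounds and shows that each restriction of our setting is needed. As far as we know, this is the first one-pass guarantee that protects every task, for every VC class, with memory polylogarithmic in $T$. Table 1 compares the settings.

**Table 1.** Guarantees for $T$ tasks. The last five rows concern realizable tasks and bounded VC dimension, and show only the dependence of the memory on $T$.

| Model | Order | Protected quantity | Result | Reference |
|---|---|---|---|---|
| Any | Any | Average test loss | Bound with a disagreement term | Friedman & Meir (2024) |
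| Linear or convex | Random | Average loss | Forgetting $\tilde O(1/T)$ | Schliserman & Koren (2026) |
| Any | Random, one pass | Every training example | Optimal cost $\tilde\Theta(m\Lambda)$ | Theorems 4.1, 5.1 |
| VC class | Adversarial, one pass | Every test loss | $\Omega(T)$ bits | Chen et al. (2022) |
| VC class | Adversarial, $O(\log T)$ passes | Every test loss | $\mathrm{polylog}\,T$ bits | Chen et al. (2022) |
| VC class | Random, one pass | Every training example | $\mathrm{polylog}\,T$ bits | Corollary 4.4(a) |
| VC class, descriptors | Random, one pass | Every test loss | $\mathrm{polylog}\,T$ bits | Corollary 4.4(b) |
| Posterior over the class | Random, one pass | Every loss | $\Omega(T)$ bits | Theorem 5.3(c) |

Several ingredients are borrowed. Board & Pitt (1992) complete a model with a list of exceptions, and the term $n_*$ in $\Lambda$ comes from their argument. Our base learner for VC classes is a variant of boosting by filtering (Schapire, 1990; Freund, 1995), with the reweighting of Clarkson (1995) and a truncation step like that of Chen et al. (2022). Our hard instances build on the hidden-block gadget of Chen et al. (2022). The contributions here are the merging scheme, the term $T\varepsilon(\delta/\varepsilon(T))$, and the random-order lower bound that matches both terms.

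## 2 Problem definition

There are $T\ge2$ tasks. Task $t$ provides a sample $S_t$ of $m$ examples $(x,y)$, with $x\in\mathcal X\subseteq\{0,1\}^b$. A predictor is any function $h:\mathcal X\to\mathcal V$, where $\mathcal V\subseteq\mathbb R$. For a loss $\ell(v,y)\in[0,1]$, we write $\hat{\mathcal L}(h,S)$ for the empirical loss and $\mathcal L(h,\mathcal D)$ for the expected loss. The *excess loss* is

$$\mathcal E(h,\mathcal D)\triangleq\mathcal L(h,\mathcal D)-\mathbb E_x\inf_{v\in\mathcal V}\mathbb E[\ell(v,y)\mid x].$$

We consider two settings, which differ in what it means to *solve* a task.

- **Training setting.** Labels lie in a fixed finite set and $\ell$ is the 0-1 loss. A predictor solves task $t$ if $\hat{\mathcal L}(h,S_t)=0$. The stream is *consistent*, meaning that no input appears with two different labels. This is necessary for solving all tasks.
- **Test setting.** Task $t$ also has a distribution $\mathcal D_t$. Given the distributions, the samples $S_t\sim\mathcal D_t^m$ are independent. A predictor solves task $t$ if $\mathcal E(h,\mathcal D_t)\le\gamma$, for a given $\gamma>0$.

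**Definition 1.** A *learner with $M\ge1$ bits* carries a state $w_t\in\{0,1\}^M$ between tasks. The state $w_t$ is a function of $(t,w_{t-1},S_t,\omega)$, and the predictor $f_t$ is a function of $(t,w_t,\omega)$. Here $\omega$ is a random string that is independent of the data. The learner *never forgets* in a run if $f_t$ solves task $r$ for all $r\le t\le T$.

All retained information is charged, whether it is held as weights, posterior parameters or replayed examples.

**Definition 2.** A stream is in *random order* if the joint law of its tasks is invariant under permutations of $[T]$.

This covers any fixed collection of tasks after shuffling, as well as i.i.d. tasks from an arbitrary environment. Only whole tasks are shuffled. The examples of one task arrive together, and the task need never return.

**Definition 3.** A *learning curve* is a nonincreasing function $\varepsilon:(0,\infty)\to(0,1]$ such that $\varepsilon(n)=1$ for $n\le1$ and $n\varepsilon(n)$ is nondecreasing. A *base learner* is told a number $n$, reads $n$ tasks as in Definition 1, and outputs its last predictor. It has *forward transfer $(\varepsilon,\beta)$* on a stream if the following holds for every integer $1\le n\le T/2$. With probability at least $1-\beta$, its output on tasks $1,\dots,n$ solves all but at most $T\varepsilon(n)$ of the remaining tasks.

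The base learner may forget its own training tasks completely. Examples of curves are $\min\{1,D/n\}$ for $D\ge1$ and $\min\{1,n^{-\alpha}\}$ for $0\le\alpha\le1$. Every curve is continuous and satisfies

$$\varepsilon(n/c)\le c\,\varepsilon(n)\qquad(c\ge1).\tag{1}$$

In particular, $\varepsilon(n)\ge1/n$ for $n\ge1$. Hence the equation $n_*=T\varepsilon(n_*)$ has a unique solution, which lies in $[\sqrt T,T]$. For $\delta\in(0,1)$ we define

$$\Lambda_\circ\triangleq T\,\varepsilon\!\left(\frac{\delta}{\varepsilon(T)}\right),\qquad \Lambda\triangleq\min\{\Lambda_\circ,n_*\}.\tag{2}$$

Note that $\Lambda\ge T\varepsilon(T)\ge1$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $m$ and the inverse accuracy and confidence parameters. Appendix A collects the notation.

## 3 Data-dependent bounds for backward transfer

A learner can test its *past* models on the current task, and it can store the task if they fail. In random order, its models from the *distant future* are also safe. They fail on so few tasks that they are unlikely to fail on any of the early ones. The difficulty lies with the models in between, which can be neither tested nor trusted. We merge models in a way that makes these intermediate ones harmless.

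Let $J=\lfloor\log_2T\rfloor$, and divide time into epochs $E_j=\{2^j,\dots,2^{j+1}-1\}\cap[T]$ for $0\le j\le J$. For $j<J$, the *checkpoint* $h_j$ is the output of a fresh copy of the base learner on epoch $j$. Each checkpoint has a *window* $W_j=\{a_j,\dots,j\}$, where $0\le a_j\le j$. Starting from a constant predictor $\bar h_{-1}$, we set

$$\bar h_j(x)\triangleq\text{the point of }\Big[\min_{k\in W_j}h_k(x),\ \max_{k\in W_j}h_k(x)\Big]\text{ nearest to }\bar h_{j-1}(x).\tag{3}$$

For binary labels, the prediction on $x$ changes only when the entire window disagrees with it. A single step of (3) is the play operator from the theory of hysteresis (Krasnosel'skii & Pokrovskii, 1989).

**Assumption 1.** For every $x$, the function $v\mapsto\mathbb E_{\mathcal D}[\ell(v,y)\mid x]$ is quasi-convex on $\mathcal V$. That is, its value between two points is at most the larger of its values at those points.

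This holds for all convex losses and for the binary 0-1 loss. It also holds for the multi-class 0-1 loss when the input determines the label. In particular it holds for the empirical distribution of a consistent sample, where $\mathcal E=\hat{\mathcal L}$.

**Theorem 3.1 (Backward transfer).** *For any checkpoints and windows, any $\mathcal D$ satisfying Assumption 1, and any $0\le i-1\le j<J$,*

$$\mathcal E(\bar h_j,\mathcal D)\le\sum_{k\in W_{i-1}}\mathcal E(h_k,\mathcal D)+\sum_{k\le j:\ a_k\ge i}\mathcal E(h_k,\mathcal D).\tag{4}$$

This and all later results are proved in Appendix B. Think of $\mathcal D$ as a task in epoch $i$. The first sum can be measured while the task is present. The second involves only checkpoints whose whole window lies after epoch $i-1$. The checkpoints in between do not appear, because their windows still contain $h_{i-1}$, which blocks any harmful change. No assumption on the order is used.

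The bound suggests Algorithm 1. A *patch* is a table entry that overrides the merged predictor. In the training setting, a checkpoint passes the acceptance test if it solves the task, and a patch consists of short hashes of the task's inputs together with their labels.

> **Algorithm 1: Merging with patches**
>
> For each epoch $i=0,\dots,J$:
> 1. If $i<J$, run a fresh copy of the base learner on the tasks of $E_i$ as they arrive.
> 2. On task $t\in E_i$, store a patch if $i=0$ or if some $h_k$ with $k\in W_{i-1}$ fails the acceptance test on $S_t$.
> 3. After task $t\in E_i$, let $f_t$ be $\bar h_{i-1}$ overridden by the stored patches.
> 4. If $i<J$, keep the final state of the copy as the checkpoint $h_i$.

The merged predictor is evaluated from the stored checkpoints, so it takes no further memory. Patches are never used for training. The division into a slowly changing model and a small store of exceptions recalls complementary learning systems (McClelland et al., 1995).

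## 4 Memory bounds for backward transfer

We choose the windows just long enough for the second sum in (4) to be harmless:

$$a_j\triangleq\max\Big(\{0\}\cup\Big\{1\le a\le j:\ 2^a\varepsilon(2^j)\le\frac{\delta}{16J}\Big\}\Big).\tag{5}$$

**Theorem 4.1 (Training forgetting).** *Given a base learner with $s$ bits, a learning curve $\varepsilon$ and $\delta\in(0,1)$, there is a learner with*

$$\tilde O(s+m\Lambda)$$

*bits with the following property. On every consistent random-order stream on which the base learner has forward transfer $(\varepsilon,\beta)$, it never forgets with probability at least $1-\delta-J\beta$.*

The curve appears twice in $\Lambda_\circ$ for the following reason. The last checkpoint fails on about an $\varepsilon(T)$ fraction of the tasks, so it can be trusted on the first $\delta/\varepsilon(T)$ of them. Its window must reach back to that time. The oldest model in the window then fails on about $T\varepsilon(\delta/\varepsilon(T))$ tasks, and these are patched. When this number exceeds $n_*$, it is cheaper to freeze a model at time $n_*$ and patch its exceptions. For the two standard curves,

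$$\varepsilon(n)=\min\{1,D/n\}\quad\Longrightarrow\quad\Lambda=\min\{T,\ \sqrt{DT},\ D^2/\delta\},\tag{6}$$

and, for fixed $\delta$,

$$\varepsilon(n)=\min\{1,n^{-\alpha}\}\quad\Longrightarrow\quad\Lambda=\Theta\big(T^{\min\{1-\alpha^2,\ 1/(1+\alpha)\}}\big).$$

For power laws, merging improves on freezing exactly when $\alpha>(\sqrt5-1)/2$.

### 4.1 Bounds for test forgetting

To protect a test distribution, a patch must recognize fresh inputs from its task. Task descriptors make this possible, and Theorem 5.3(b) shows that they cannot be dropped in general.

**Assumption 2.** Every $\mathcal D_t$ satisfies Assumption 1, and the following hold.

1. Each input contains a *descriptor* that is constant on the support of each task. Tasks with the same descriptor have the same distribution.
2. A single-task algorithm maps the first half of $S_t$ to a $p$-bit model $g_t$. With probability at least $1-\beta$, we have $\mathcal E(g_t,\mathcal D_t)\le\gamma$ for all $t$.
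3. The sample size $m$ is even and at least $4\gamma^{-2}\ln(8TJ/\delta)$.

A descriptor may be a name or a prompt. It does not reveal when the task arrived, and the learner has no room to list the descriptors that it has seen.

**Theorem 4.2 (Test forgetting).** *Consider a random-order stream that satisfies Assumption 2, and a base learner with $s$ bits and forward transfer $(\varepsilon,\beta)$ in the test setting. There is a learner with*

$$\tilde O\big(s+p\,T\varepsilon(T)+\Lambda\big)$$

*bits such that, with probability at least $1-\delta-(J+1)\beta$, for all $r\le t\le T$,*

$$\mathcal L(f_t,\mathcal D_r)-\mathcal L(f_r,\mathcal D_r)\ \le\ \mathcal E(f_t,\mathcal D_r)\ \le\ 4\gamma\log_2T.$$

Friedman & Meir (2024) study the average over $r$ of the quantity on the left. Here it is bounded for each task at each time, and label noise is allowed. Only $\tilde O(T\varepsilon(T))$ tasks receive a model of their own. The other patches are pointers to checkpoints.

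### 4.2 A converse

Forward transfer is also necessary for learning without forgetting in small memory.

**Theorem 4.3 (Forward transfer).** *In either setting, suppose that a learner with $M$ bits never forgets, with probability at least $1-\delta$, on a random-order stream. Then it has forward transfer $(\varepsilon,2\delta)$ on that stream, where*

$$\varepsilon(n)=\min\Big\{1,\frac{M+\ln(1/\delta)}{n}\Big\}.$$

Theorems 4.1 and 4.3, together with (6), give a characterization. For any family of consistent random-order streams, the following are equivalent in the training setting.

1. For all $T$ and $\delta$, some learner with $\mathrm{poly}(m,\log T,1/\delta)$ bits never forgets with probability $1-\delta$.
2. For all $T$ and $\beta$, some base learner with $D$ bits has forward transfer $(\min\{1,D/n\},\beta)$, where $D=\mathrm{poly}(m,\log T,1/\beta)$.

### 4.3 Bounds for VC classes

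Every class of finite VC dimension has a base learner with small memory and a curve of the form (6). This is Lemma B.3, and it gives the following bounds.

**Corollary 4.4.** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and let the stream be in random order.*

*(a) Suppose that the stream is consistent and that some $h\in\mathcal H$ has zero training loss on all but at most $q$ tasks. Put $d'=d+q$. A learner with*

$$\tilde O\Big(d'b+m\min\big\{T,\sqrt{d'T},\,d'^2/\delta\big\}\Big)$$

*bits never forgets any training example, with probability at least $1-\delta$.*

*(b) Suppose that some $h\in\mathcal H$ has zero test loss on all tasks, and that inputs carry descriptors as in Assumption 2(1). With $\tilde O(d/\eta+1/\eta^2)$ examples per task and $\tilde O(d^2b+d^2/\delta)$ bits, a learner achieves $\mathcal L(f_t,\mathcal D_r)\le\eta$ for all $r\le t\le T$, with probability at least $1-\delta$.*

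No convexity, margin or similarity condition is needed. The corollary applies, for example, to any neural architecture of finite VC dimension that can represent the tasks jointly.

## 5 Tightness of the bounds

The lower bounds in this section allow unlimited computation. The learner may know the law of the stream, and it has to succeed only at time $T$.

**Theorem 5.1 (Lower bound for every curve).** *There are absolute constants $c,C>0$ such that the following holds. For every learning curve $\varepsilon$, every $T\ge256$, $m\ge1$ and $\delta\le1/200$, there is a consistent random-order stream with binary labels and $b=O(\log(Tm/\delta))$ that has two properties.*

1. *A base learner with $\tilde O(T\varepsilon(T))$ bits has forward transfer $(\min\{1,C\ln(T/\beta)\,\varepsilon\},\beta)$ for every $\beta\in(0,1)$.*
2. *Any learner whose final predictor solves all tasks with probability at least $1-\delta$ has at least $c\,m\Lambda$ bits.*

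By (1), multiplying a curve by $L\ge1$ increases $\Lambda$ by a factor of at most $L^2$. Theorems 4.1 and 5.1 therefore match up to logarithmic factors, simultaneously in $\varepsilon$, $T$, $m$ and $\delta$. For $m=1$, each task can be viewed as a point mass whose input is its own descriptor. Thus the term $\Lambda$ in Theorem 4.2 is also necessary.

The instance contains rare rules, which are typically discovered around time $\max\{n_*,\delta/\varepsilon(T)\}$, and still rarer exceptions to them. With probability of order $\delta$, an exception arrives before its rule. At that moment it looks like an ordinary example. To protect it, the learner must either memorize the early examples or memorize the later instances of the rules instead of generalizing from them.

**Corollary 5.2.** *Let $d$ exceed an absolute constant, and let $T,m,\delta$ be as in Theorem 5.1. There is a class of VC dimension at most $d$, with $b=O(\log(Tm/\delta))$, for which solving all tasks of a realizable random-order stream with probability $1-\delta$ requires*

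$$\Omega\Big(m\min\big\{T,\sqrt{dT},\,d^2/\delta\big\}\Big)$$

*bits. The class consists of unions of $\lfloor d/2\rfloor$ intervals, and it embeds into halfspaces in $\mathbb R^d$.*

For $d\le T$ and $q=0$, this matches Corollary 4.4(a). Both the quadratic dependence on $d$ and the linear dependence on $1/\delta$ are therefore inherent.

Our positive results use random order, descriptors for test loss, and predictors outside $\mathcal H$. Removing any one of these restores a linear cost.

**Theorem 5.3.** *Let $T$ be even. In each case below there is a class $\mathcal H$ of VC dimension at most $6$ for which success with probability $199/200$ on all realizable streams of the stated kind requires the stated memory.*

*(a) In adversarial order, zero training loss on all tasks requires $\Omega(Tm)$ bits. Test loss below $1$ on all tasks requires $\Omega(T)$ bits, even with descriptors.*

*(b) In random order without descriptors, test loss at most $10^{-3}$ on all tasks requires $\Omega(T)$ bits, for any sample size.*

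*(c) In random order with descriptors, outputting a posterior $Q$ over $\mathcal H$ with $\mathbb E_{h\sim Q}\mathcal L(h,\mathcal D_t)<1/3$ for all $t$ requires $\Omega(T)$ bits.*

Parts (a) and (b) adapt the lower bound of Chen et al. (2022) to our settings. Part (c) covers Gibbs posteriors and their variational approximations, as well as any regularization or replay method whose output lies in $\mathcal H$. Together with Corollary 4.4(b), it shows that such methods can need exponentially more memory than Algorithm 1.

## 6 Limitations

Apart from Theorem 3.1, the upper bounds require random order. They do not cover curricula or persistent drift. The learner needs to know $T$ and an upper bound on the learning curve. The lower bound is a worst case over streams with a given curve, so particular streams may be easier.

The test guarantee loses a factor $\log T$ in accuracy, and it requires models that are close to the Bayes loss. We have not shown that the term $p\,T\varepsilon(T)$ in that guarantee is necessary. The logarithmic factors in the memory bounds are not optimized.

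The conversion stores no raw inputs, but its hashed patches are still a form of episodic memory. The base learner for VC classes keeps a temporary buffer of $\tilde O(d+q)$ examples and calls an empirical risk minimizer, which may be computationally expensive. We report no experiments.

## 7 Conclusions

In random order, the learning curve determines the worst-case memory needed to never forget, up to logarithmic factors. The optimal cost is attained by the better of two simple methods: freezing a model, or merging checkpoints so that a prediction changes only when a long window of them agrees on the change. It follows that every VC class can be learned in one pass, without forgetting, in memory polylogarithmic in the number of tasks. A posterior over the class cannot always do this. Since Theorem 3.1 holds for every order, a natural next step is to find non-stationary streams on which its two sums remain small.

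## A Appendix - notation glossary

| Symbol | Meaning |
|---|---|
| $T,\ m,\ b$ | Number of tasks, examples per task, bits per input |
| $\hat{\mathcal L},\ \mathcal L,\ \mathcal E$ | Empirical, expected and excess loss |
| $M,\ s,\ p$ | Bits of a learner, of the base learner, of a single-task model |
| $\varepsilon,\ \beta$ | Learning curve and its failure probability |
| $\delta,\ \gamma$ | Confidence parameter, test accuracy |
| $n_*,\ \Lambda_\circ,\ \Lambda$ | The quantities in (2) |
| $J,\ E_j$ | $\lfloor\log_2T\rfloor$, epoch $j$ |
| $h_j,\ W_j,\ \bar h_j$ | Checkpoint, window $\{a_j,\dots,j\}$, merged predictor |
| $f_t$ | The learner's predictor after task $t$ |

## B Appendix - proofs

A random-order stream has the same law as a uniformly shuffled copy of itself. We may therefore condition on the collection of tasks and treat its order as uniform. We also use the Sauer–Shelah bound: a class of VC dimension at most $d$ induces at most $(N+1)^d$ labelings of $N$ points. The following concentration lemma is standard.

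**Lemma B.1.** *Draw $n$ items uniformly without replacement from a finite population, and mark each drawn item $i$ independently with probability $p_i$. Let $Z$ be the number of marks and let $\mu=\mathbb EZ$. Then, for $\lambda,q\ge0$,*

$$\Pr[Z\ge2\mu+\lambda]\le e^{-\lambda},\qquad\Pr[Z\le q]\le e^{q-\mu/2}.$$

*Proof.* By Maclaurin's inequality, the expected product of $n$ nonnegative numbers drawn without replacement is at most the $n$-th power of the population mean. Applied to the numbers $1+p_i(e^\theta-1)$, this gives $\mathbb Ee^{\theta Z}\le\exp(\mu(e^\theta-1))$. Now use Markov's inequality with $\theta=1$ and with $\theta=-1$. ∎

### B.1 Proof of Theorem 3.1

Let $\mathcal C_j=W_{i-1}\cup\{k\le j:a_k\ge i\}$. Fix $x$, and let $I_j$ be the smallest interval containing $\{h_k(x):k\in\mathcal C_j\}$. These intervals grow with $j$. We show by induction that $\bar h_j(x)\in I_j$ for $j\ge i-1$.

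For $j=i-1$ this follows from (3). Let $j\ge i$. The projection of a number $u$ onto an interval lies between $u$ and any point of that interval. So $\bar h_j(x)$ lies between $\bar h_{j-1}(x)$ and $h_k(x)$, for every $k\in W_j$. It therefore suffices to find some $k\in W_j\cap\mathcal C_j$. If $a_j\ge i$, take $k=j$. If $a_j\le i-1$, take $k=i-1$. This completes the induction.

Let $\rho_x(v)=\mathbb E[\ell(v,y)\mid x]-\inf_{v'}\mathbb E[\ell(v',y)\mid x]$. This function is nonnegative and quasi-convex, so

$$\rho_x(\bar h_j(x))\le\max_{k\in\mathcal C_j}\rho_x(h_k(x))\le\sum_{k\in\mathcal C_j}\rho_x(h_k(x)).$$

Taking the expectation over $x$ gives (4). ∎

### B.2 Proofs of Theorems 4.1 and 4.2

Write $\varepsilon_k=\varepsilon(2^k)$ and $\lambda=\ln(4J^2/\delta)$. For $k<J$, let $U_k$ be the set of times $t\notin E_k$ whose task is not solved by $h_k$. The next lemma holds in both settings.

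**Lemma B.2.** *Suppose that the stream is in random order and that the base learner has forward transfer $(\varepsilon,\beta)$. With probability at least $1-\delta/2-J\beta$, all of the following hold.*

1. *$|U_k|\le T\varepsilon_k$ for all $k<J$.*
2. *$U_k\cap E_i=\emptyset$ whenever $1\le i\le a_k$.*
3. *$|U_k\cap E_i|\le256J\Lambda_\circ+\lambda$ for all $1\le i\le J$ and $k\in W_{i-1}$.*
4. *$|U_{i-1}\cap E_i|\le8T\varepsilon(T)+\lambda$ for all $1\le i\le J$.*

*Proof.* Epoch $k<J$ has $2^k\le T/2$ tasks. By permutation invariance we may move it to the start of the stream, so $\Pr[|U_k|>T\varepsilon_k]\le\beta$. Thus item 1 fails with probability at most $J\beta$.

Permuting the tasks outside $E_k$ leaves $h_k$ unchanged. Given its size, $U_k$ is therefore a uniform subset of $[T]\setminus E_k$, a set with at least $T/2$ elements. Condition on any size at most $T\varepsilon_k$. For each fixed set $I$ of times, $|U_k\cap I|$ is then hypergeometric with mean at most $2|I|\varepsilon_k$.

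If $a_k\ge1$, take $I=E_1\cup\dots\cup E_{a_k}$. By (5), the mean is at most $4\cdot2^{a_k}\varepsilon_k\le\delta/(4J)$. By Markov's inequality and a union bound, the probability that item 1 holds and item 2 fails is at most $\delta/4$.

Next take $I=E_i$ for $i>k$. There are at most $J^2$ pairs $(k,i)$. By Lemma B.1, outside a further event of probability $\delta/4$,

$$|U_k\cap E_i|\le4\cdot2^i\varepsilon_k+\lambda\qquad\text{for all }k<i\le J.\tag{7}$$

Item 4 follows because $2^{i-1}\varepsilon_{i-1}\le T\varepsilon(T)$.

For item 3, put $j=i-1$. Since $2^j\varepsilon_j\ge1$, we have $a_j<j$ when $j\ge1$. Maximality in (5) then gives $2^{a_j+1}\varepsilon_j>\delta/(16J)$, and this inequality also holds for $j=0$. Using $\varepsilon_j\le(T/2^j)\,\varepsilon(T)$, we obtain

$$2^{a_j}>\frac{2^j}{32JT}\cdot\frac{\delta}{\varepsilon(T)}.$$

By monotonicity and (1), every $k\ge a_j$ satisfies

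$$2^i\varepsilon_k\le2^i\cdot\frac{32JT}{2^j}\,\varepsilon\!\left(\frac\delta{\varepsilon(T)}\right)=64J\Lambda_\circ.$$

Substituting into (7) gives item 3. ∎

In item 2 we have $i\le a_k<k$. Hence $E_i$ is disjoint from $E_k$, and $h_k$ solves every task of $E_i$.

**The learner.** If $\Lambda_\circ\le n_*$, we run Algorithm 1 with the windows (5).

Otherwise we run a *frozen* variant. Let $k_*=\min\{\lfloor\log_2n_*\rfloor,J-1\}$, so that $n_*/4\le2^{k_*}\le n_*$. Checkpoints are trained as before. All tasks in epochs $0,\dots,k_*$ are patched. After that, the default predictor is always $h_{k_*}$, and a task is patched if $h_{k_*}$ fails its acceptance test.

Suppose that the event of Lemma B.2 holds and that every tested checkpoint that solves a task passes its test. By item 3, Algorithm 1 patches at most $1+J^2(256J\Lambda_\circ+\lambda)$ tasks. By item 1 and (1), the frozen variant patches at most $2n_*+T\varepsilon(n_*/4)\le6n_*$ tasks. In both cases $\tilde O(\Lambda)$ tasks are patched.

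The learner reserves the space given by these bounds and ignores any patch that does not fit. Its memory bound therefore holds in every run. The checkpoints and the running copy take $O(Js)$ bits.

The learner also draws from $\omega$ a pairwise independent hash function $\phi$ with $\lceil4(Tm)^2/\delta\rceil$ values. With probability at least $1-\delta/4$, it is injective on the training inputs. In the test setting we apply it to descriptors instead, with the same guarantee.

**Proof of Theorem 4.1.** A patch stores $(\phi(x),y)$ for each example of the task, which takes $\tilde O(m)$ bits. On input $x$, the predictor returns a stored label if $\phi(x)$ is in the table, and the default prediction otherwise. The memory is $\tilde O(s+m\Lambda)$.

Assume that the event of Lemma B.2 holds and that $\phi$ is injective. Fix $r\le t$ and $(x,y)\in S_r$. If $\phi(x)$ is in the table at time $t$, then injectivity and consistency give $f_t(x)=y$.

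Otherwise task $r$ was not patched, and it lies in an epoch $i\ge1$. In the frozen variant, $h_{k_*}$ solves it and is still the default. In Algorithm 1, the default at time $t$ is $\bar h_j$ for some $j\ge i-1$. Apply Theorem 3.1 to the empirical distribution of $S_r$. The first sum vanishes because the task was not patched, and the second vanishes by item 2. Hence $f_t(x)=y$ in all cases. ∎

**Proof of Theorem 4.2.** Let $S'_t$ be the second half of $S_t$. A checkpoint $h$ passes the acceptance test if

$$\hat{\mathcal L}(h,S'_t)\le\hat{\mathcal L}(g_t,S'_t)+2\gamma.$$

A patch for a task in epoch $i$ stores the hash of its descriptor together with a model. The model is a pointer to $h_{i-1}$ if $i\ge1$ and $h_{i-1}$ passes. Otherwise it is $g_t$. An input whose hashed descriptor is in the table is answered by the first such patch.

Given the distributions, $g_t$ and the checkpoints from earlier epochs are independent of $S'_t$. Loss differences lie in $[-1,1]$. By Hoeffding's inequality, the empirical difference in a test deviates from its mean by more than $\gamma$ with probability at most $2e^{-m\gamma^2/4}\le\delta/(4TJ)$. There are at most $TJ$ pairs of a task and an earlier checkpoint.

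So, with probability at least $1-\delta-(J+1)\beta$, four events hold together: all these deviations are at most $\gamma$, every $g_t$ has excess loss at most $\gamma$, the hash is injective on the descriptors, and the conclusions of Lemma B.2 hold. We work on this intersection.

If an earlier checkpoint $h$ solves task $t$, then $\mathcal L(h,\mathcal D_t)-\mathcal L(g_t,\mathcal D_t)\le\gamma$, so $h$ passes. Conversely, if $h$ passes, then

$$\mathcal E(h,\mathcal D_t)\le\mathcal E(g_t,\mathcal D_t)+3\gamma\le4\gamma.$$

Thus there are $\tilde O(\Lambda)$ patches. By item 4, at most $1+J(8T\varepsilon(T)+\lambda)$ of them contain a $p$-bit model. Reserving this much space gives the stated memory.

Fix $r\le t$. If the descriptor of task $r$ has a patch at time $t$, that patch was made for the same distribution, so $\mathcal E(f_t,\mathcal D_r)\le4\gamma$. Otherwise task $r$ was not patched, and $f_t$ equals the default predictor on its support. In the frozen variant this predictor passed the test for task $r$, so the same bound holds. In Algorithm 1 we apply (4). Each term of the first sum is at most $4\gamma$, and each term of the second is at most $\gamma$ by item 2. The two sums have disjoint index sets, with at most $J$ terms in total. Hence $\mathcal E(f_t,\mathcal D_r)\le4\gamma J$.

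The first inequality of the theorem follows from $\mathcal E(f_r,\mathcal D_r)\ge0$. ∎

### B.3 Proof of Theorem 4.3

This is the Occam argument of Blumer et al. (1987). Fix $n$ with $\varepsilon(n)<1$, and condition on $\omega$ and on the collection of tasks. There are at most $2^M$ possible predictors $f_n$. A fixed predictor that fails on more than $T\varepsilon(n)$ tasks solves the first $n$ tasks with probability at most $e^{-n\varepsilon(n)}=\delta e^{-M}$. So the probability that any such predictor solves the first $n$ tasks is at most $\delta$. Averaging over the conditioning, and adding the probability $\delta$ that $f_n$ does not solve these tasks, proves the claim. ∎

### B.4 Proof of Corollary 4.4

**Lemma B.3.** *Under the conditions of Corollary 4.4(a), for every $\beta\in(0,1)$ there is a base learner with $\tilde O(d'b)$ bits and forward transfer $(\min\{1,D/n\},\beta)$ in the training setting, where $D=\tilde O(d')$.*

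*Proof.* Set

$$R=\lceil6\log_2(Tm)\rceil,\qquad C_0=\big\lceil8\big(q+d\ln(Tm+1)+\ln(2R/\beta)\big)\big\rceil,\qquad D=2R^2C_0.$$

There is nothing to prove for $n\le D$. For $D<n\le T/2$, let $n'=\lfloor n/R\rfloor$, $K=C_0T/n'$ and $Z_r=Tm(5/4)^{r-1}$.

*The learner.* It runs $R$ rounds, each on $n'$ fresh tasks, and produces $\psi_1,\dots,\psi_R\in\mathcal H$. In round $r$, an example $z$ has weight $\pi_r(z)=2^{e}$, where $e$ is the number of $\psi_1,\dots,\psi_{r-1}$ that err on $z$. The weight $\pi_r(S)$ of a task is the sum over its examples. A task is *light* in round $r$ if $\pi_{r'}(S)\le Z_{r'}/K$ for all $r'\le r$. The learner can check this when the task arrives.

From each light task that it reads, the learner adds at most one example to a buffer, choosing $z$ with probability $K\pi_r(z)/Z_r$. The buffer has capacity $5C_0$. At the end of the round, $\psi_r$ minimizes the number of errors on the buffer, and the buffer is emptied. The output is the majority vote of $\psi_1,\dots,\psi_R$. A hypothesis takes at most $d(b+1)$ bits by the Sauer–Shelah bound, so the memory is $\tilde O(d'b)$.

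*Analysis.* Condition on the collection of tasks. Let $L_0$ be the whole collection. For $r\ge1$, let $L_r\subseteq L_{r-1}$ be the tasks that are light in round $r$ and unread at its start. We claim that, with probability at least $1-\beta$,

$$\sum_{S\in L_{r-1}}\pi_r(S)\le Z_r\qquad\text{for }r=1,\dots,R+1.\tag{8}$$

This is an equality for $r=1$. Suppose that it holds for some $r\le R$, and condition on the earlier rounds. The next $n'$ tasks are a uniform sample from the unread tasks, whose number is between $T/2$ and $T$.

The expected number of selected examples is at most $n'K/(T/2)=2C_0$. By Lemma B.1, the buffer overflows with probability at most $e^{-C_0}\le\beta/(2R)$.

Call $h\in\mathcal H$ *bad* if the examples in $L_r$ on which it errs have total weight above $Z_r/4$. For a bad $h$, the expected number of selected examples on which it errs is at least $n'(K/4)/T=C_0/4$. By Lemma B.1, it errs on at most $q$ of them with probability at most $e^{q-C_0/8}$. There are at most $(Tm+1)^d$ labelings of the inputs in the collection. So, outside probability $\beta/(2R)$, every bad $h$ errs on more than $q$ selected examples.

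Each task contributes at most one example, so some member of $\mathcal H$ errs on at most $q$ of them. Hence $\psi_r$ is not bad, and

$$\sum_{S\in L_r}\pi_{r+1}(S)\le Z_r+Z_r/4=Z_{r+1}.$$

A union bound over the rounds proves (8).

By (8), at most $K$ tasks of $L_{r-1}$ exceed the weight threshold in round $r$. So all but $RK$ of the tasks $n+1,\dots,T$ belong to $L_R$. For an example $z$ of a task in $L_R$,

$$\pi_{R+1}(z)\le Z_{R+1}\le2^{R/6}(5/4)^R<2^{R/2}.$$

Fewer than half of the $\psi_r$ err on $z$, so the majority is correct. Finally, $n'\ge n/(2R)$ gives $RK\le TD/n$. ∎

**Part (a).** Apply Lemma B.3 with $\beta=\delta/(2J)$. Then apply Theorem 4.1 with $\delta/2$ in place of $\delta$, and use (6).

**Part (b).** Let $\gamma=\eta/(4J)$ and $\beta=\delta/(2J+2)$. The Bayes loss is zero, so $\mathcal E=\mathcal L$. Use Lemma B.3 with $q=0$ and failure probability $\beta/2$. Given the distributions, its output is independent of $S_t$ for $t>n$. The probability that it has zero training loss and test loss above $\gamma$ on some such task is at most $Te^{-\gamma m}$. This is at most $\beta/2$ once $m\ge\gamma^{-1}\ln(2T/\beta)$. So the same curve holds in the test setting, with failure probability $\beta$.

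Let $g_t\in\mathcal H$ be consistent with the first half of $S_t$, so that $p\le d(b+1)$. By Blumer et al. (1989), $O(\gamma^{-1}(d\log(1/\gamma)+\log(T/\beta)))$ examples ensure that every consistent hypothesis has loss at most $\gamma$, with probability $1-\beta/T$. Thus Assumption 2 holds with $m=\tilde O(d/\eta+1/\eta^2)$. Apply Theorem 4.2 with $\delta/2$, noting that $T\varepsilon(T)\le D=\tilde O(d)$ and $\Lambda\le2D^2/\delta$. ∎

### B.5 The hard instance

Fix positive integers $G,k,B,N$. Let $\mathcal U=[G]\times[k]\times[B]$ and $\mathcal X=\mathcal U\times\{0,1\}$. We think of $G$ groups, each containing $k$ cells, each of which contains $B$ pairs of points.

Each group $g$ has *hidden variables*, all independent and uniform: a special cell $c_g\in[k]$ and bits $\sigma_{g,1},\dots,\sigma_{g,B}$. Let

$$\mathcal R=\{(g,c_g,j):g\in[G],\ j\in[B]\},$$

and write $\sigma_u=\sigma_{g,j}$ for $u=(g,c_g,j)$. The stream has $GB$ positive slots and $N$ negative slots.

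- The positive slot $(g,j)$ holds the point $(u,\sigma_u)$ with label $1$, where $u=(g,c_g,j)$.
- Each negative slot $i$ makes an independent uniform *raw draw* $(u_i,z_i)\in\mathcal X$. If $u_i\notin\mathcal R$, it holds this point with label $0$. If $u_i\in\mathcal R$, it holds $(u_i,1-\sigma_{u_i})$ with label $0$ and is called a *trap*.

The stream is consistent. Its labels agree with the indicator of $\mathcal R\times\{0,1\}$ with the trap points removed. In lexicographic order, this set is a union of at most $G+\#\text{traps}$ intervals.

**Lemma B.4.** *Let $\eta_0=10^{-3}$. Fix a division of the slots into tasks, an order of the tasks, and a cut between two consecutive tasks. Suppose that exactly $P\le k/2$ negative slots precede the cut, and that at least $G/2$ groups have no positive slot before the cut. Consider a learner with $1\le M\le\eta_0\min\{P,GB\}$ bits. With probability at least $P/(32k)$, both of the following hold.*

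1. *There are at most $1+2N/k$ traps.*
2. *The final predictor errs on a negative example, or on more than $\eta_0GB$ positive examples.*

*Proof.* Call a group *late* if it has no positive slot before the cut, and let $\mathcal R'$ be the part of $\mathcal R$ in late groups. Fix $\omega$ and the hidden variables of the other groups. The remaining randomness has two independent parts. The first, $\xi$, consists of the raw draws of the negative slots before the cut, which we number $1,\dots,P$. The second, $\theta$, consists of the hidden variables of the late groups and the raw draws after the cut.

All positive examples, and all examples after the cut, are determined by $\theta$. For $w\in\{0,1\}^M$, let $f_{w,\theta}$ be the final predictor obtained by starting from state $w$ at the cut. All these predictors lie in one family $\mathcal F$ of size at most $2^M$, which depends on neither $\xi$ nor $\theta$.

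Call $f$ *accurate* if it errs on at most $\eta_0GB$ positive examples. Define

$$Z(f)=\{u\in\mathcal R':f(u,0)=0\text{ or }f(u,1)=0\}.$$

Let $A(w,\theta)=Z(f_{w,\theta})$ if $f_{w,\theta}$ is accurate, and let $A(w,\theta)=\emptyset$ otherwise.

*Step 1: an accurate predictor has few zeros in the special cells.* Condition on the special cells, which fixes $Z(f)$ for every $f\in\mathcal F$. For each $u\in Z(f)$, the predictor $f$ errs on $(u,\sigma_u)$ with probability at least $1/2$, independently over $u$. Markov's inequality applied to $2^{-\#\text{errors}}$ shows that $f$ is accurate with probability at most $2^{\eta_0GB}(3/4)^{|Z(f)|}$.

Since $(3/4)^3<1/2$, a union bound over $\mathcal F$ gives, for every $w$ and every $y\ge0$,

$$\Pr\big[\,|A(w,\theta)|>3(M+\eta_0GB)+y\,\big]\le(3/4)^y.$$

Integrating over $y$ and using $1\le M\le\eta_0GB$, we get

$$\mathbb E_\theta|A(w,\theta)|\le3(M+\eta_0GB)+4\le10\eta_0GB.\tag{9}$$

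*Step 2: no state can direct these zeros at many early examples.* Put $\varphi_w(u)=k\Pr_\theta[u\in A(w,\theta)]$. Since $\Pr[u\in\mathcal R']\le1/k$, we have $\varphi_w(u)\in[0,1]$. By (9) and $|\mathcal U|=GkB$, the mean of $\varphi_w$ over $\mathcal U$ is at most $10\eta_0$.

The points $u_1,\dots,u_P$ are independent and uniform, and $e^x\le1+2x$ on $[0,1]$. Jensen's inequality therefore gives

$$\mathbb E_\xi\max_w\sum_{i\le P}\varphi_w(u_i)\le\ln\sum_w\mathbb E_\xi\exp\Big(\sum_{i\le P}\varphi_w(u_i)\Big)\le M+20\eta_0P\le21\eta_0P.$$

Let $w(\xi)$ be the state that the learner would reach at the cut if the first $P$ negative slots held their raw draws. This state does not depend on $\theta$. Hence

$$\sum_{i\le P}\Pr\big[u_i\in A(w(\xi),\theta)\big]=\frac1k\,\mathbb E_\xi\sum_{i\le P}\varphi_{w(\xi)}(u_i)\le\frac{21\eta_0P}{k}\le\frac{P}{32k}.\tag{10}$$

*Step 3: an early trap is more likely than this.* For $i\le P$, let $\Omega_i$ be the intersection of three events:

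- $u_i\in\mathcal R'$ and $z_i=1-\sigma_{u_i}$;
- no other slot before the cut is a trap;
- at most $2N/k$ slots after the cut are traps.

Given all hidden variables, these events are independent, and each negative slot is a trap with probability $1/k$. Their probabilities are at least $1/(4k)$, at least $1-P/k\ge1/2$, and at least $1/2$ by Markov's inequality. The events $\Omega_i$ are disjoint, so $\Pr[\bigcup_i\Omega_i]\ge P/(16k)$.

On $\Omega_i$, conclusion 1 holds. Moreover, every negative slot before the cut holds its raw draw, so the actual final predictor is $f_{w(\xi),\theta}$. If conclusion 2 fails, this predictor is accurate and equals $0$ at $(u_i,z_i)$. This means that $u_i\in A(w(\xi),\theta)$. Subtracting (10), both conclusions hold with probability at least $P/(16k)-P/(32k)=P/(32k)$. ∎

### B.6 Proofs of Theorem 5.1 and Corollary 5.2

**Parameters.** Let $\nu=\max\{n_*,\delta/\varepsilon(T)\}$. Then $16\le\sqrt T\le\nu\le T$ and $\Lambda=T\varepsilon(\nu)\le\nu$. Set

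$$G=\Big\lceil\frac{\nu\varepsilon(\nu)}{32}\Big\rceil,\qquad v=\Big\lfloor\frac T\nu\Big\rfloor,\qquad n=\Big\lfloor\frac\nu8\Big\rfloor,\qquad k=\Big\lfloor\frac{nm}{100\delta}\Big\rfloor.$$

We have $v\ge T/(2\nu)$ and $n\ge\nu/16$. Since $\delta\le1/200$, we also have $k\ge2nm$ and $k\ge nm/(200\delta)$. Furthermore $Gv\le\Lambda/32+T/\nu$, where $T/\nu\le\min\{\Lambda,T/16\}$. Therefore

$$\Lambda/64\le Gv\le\min\{2\Lambda,\ T/8\}.\tag{11}$$

**The stream.** Use the hard instance with $B=vm$ and $N=(T-Gv)m$. Divide the positive slots of each group into $v$ tasks of size $m$, and divide the negative slots into $T-Gv$ tasks of size $m$. Shuffle the $T$ tasks uniformly. Finally, condition on the event that the number of traps is at most $1+2N/k$.

This event is independent of the shuffle, so the resulting stream is in random order. Its domain has size polynomial in $Tm/\delta$. Since $\nu\ge\delta/\varepsilon(T)$, it always satisfies

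$$\#\text{traps}\le1+\frac{400\,\delta T}{n}\le1+\frac{6400\,\delta T}{\nu}\le6401\,T\varepsilon(T).\tag{12}$$

**Property 1.** The base learner records the special cell of each group in which it has seen a positive example. It predicts $1$ exactly on the recorded cells. Since $G\le2\nu\varepsilon(\nu)\le2T\varepsilon(T)$, it uses $G\lceil\log_2(k+1)\rceil=\tilde O(T\varepsilon(T))$ bits. It fails only on tasks that contain a trap and on positive tasks of unseen groups.

Suppose that it has read $t$ tasks, and let $L=\ln(T/\beta)\ge1$. By (12), at most $6401\,T\varepsilon(t)$ tasks contain a trap.

- If $t\ge2\nu L$, then some group is unseen with probability at most $Ge^{-tv/T}\le\beta$.
- If $t<2\nu L$, then (11) and (1) bound the total number of positive tasks by $2T\varepsilon(\nu)\le4LT\varepsilon(2\nu L)\le4LT\varepsilon(t)$.

This proves property 1 with $C=6405$.

**Property 2.** First consider the stream before conditioning, and cut it after $n$ tasks. The expected number of positive tasks before the cut is $nGv/T\le\min\{G,n\}/8$. With probability at least $3/4$, their number is at most $\min\{G,n\}/2$. For every such order, at least $G/2$ groups are late and $nm/2\le P\le nm\le k/2$. By (11) and $\nu\ge\Lambda$, we also have $\min\{P,GB\}\ge m\Lambda/64$.

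Suppose that $M\le m\Lambda/64000$. By Lemma B.4, with probability at least

$$\frac34\cdot\frac{nm/2}{32k}\ge\frac{300}{256}\,\delta>\delta,$$

the conditioning event holds and the final predictor errs on some example. Conditioning can only increase this probability. This proves Theorem 5.1 with $c=1/64000$. ∎

**Proof of Corollary 5.2.** Take $\varepsilon(n)=\min\{1,D/n\}$ with $D=\lfloor d/2\rfloor/6403$, which is at least $1$ for large $d$. Then $G\le2D$, and by (12) there are at most $6401D$ traps. The stream is therefore always realized by a union of at most $\lfloor d/2\rfloor$ intervals. This class has VC dimension at most $d$, and the bound follows from Theorem 5.1 and (6).

On a finite set of integers, such a union is the positive set of a polynomial of degree at most $d$. It thus becomes a halfspace under the map $x\mapsto(x,x^2,\dots,x^d)$. ∎

### B.7 Proof of Theorem 5.3

In (a) and (b) we use the hard instance with $G=1$ and condition on there being at most two traps. The stream is then realized by a union of three intervals, a class of VC dimension at most $6$. As before, the conditioning only increases the failure probabilities given by Lemma B.4.

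**(a)** Present $T/2$ negative tasks followed by $T/2$ positive tasks, and cut between the two halves. Take $P=N=B=Tm/2$ and $k=Tm$, so that $1+2N/k=2$. By Lemma B.4, a learner with $M\le Tm/2000$ bits fails with probability at least $1/64$. For the test statement, take $m=1$ in the construction and view each task as a point mass whose input is its descriptor.

**(b)** Take $B=k=T$ and $N=T-1$, so that $1+2N/k<3$. Each negative slot is a point-mass task, and one further task is uniform over all positive examples. Shuffle these $T$ tasks. We may reveal all slots of the current task to the learner, since it can then simulate any number of samples using $\omega$.

With probability $1/2$, the positive task is in the second half of the stream. Lemma B.4 then applies with $P=T/2$. So, if $M\le T/2000$, some task has test loss above $10^{-3}$ with probability at least $1/128$.

**(c)** We use the standard argument for the indexing problem. Let $\mathcal X=[T-1]\times\{0,1,\star\}$. For $z\in\{0,1\}$, let $h_{i,z}$ be the indicator of $\{(i,\star),(i,z)\}$. These hypotheses shatter no pair of points, so their class has VC dimension $1$.

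Draw uniform bits $\sigma_1,\dots,\sigma_{T-1}$ and a uniform index $I\in[T-1]$. The tasks are the point masses at $(i,\sigma_i)$ with label $0$, and the point mass at $(I,\star)$ with label $1$, in uniformly random order. They are realized by $h_{I,1-\sigma_I}$, and each input serves as its own descriptor.

If $Q$ has loss below $1/3$ on every task, then $Q(h_{I,0})+Q(h_{I,1})>2/3$ and $Q(h_{I,\sigma_I})<1/3$. Hence the lighter of these two hypotheses reveals $\sigma_I$.

With probability $1/2$, the positive task is in the second half. Fix such an order, the string $\omega$, and the bits $\sigma_i$ of the tasks in the second half. Let $A$ be the set of $T/2$ indices in the first half. The index $I$ is still uniform, so it lies in $A$ with probability at least $1/2$.

The state $w$ after the first half depends only on $(\sigma_i)_{i\in A}$, and $Q$ depends only on $(w,I)$. Each state thus defines a vector of guesses in $\{0,1\}^A$, with one guess for each value of $I\in A$. By Hoeffding's lemma, the best of $2^M$ fixed vectors agrees with a uniform vector on an expected fraction of at most

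$$\frac12+\sqrt{\frac{M\ln2}{2|A|}}\le\frac12+\sqrt{\frac MT}$$

of the coordinates. For $M\le T/16$ this is at most $3/4$. The learner therefore fails with probability at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. ∎
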